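# A Short Proof of the Exact DC Penalty for Sparse Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the exact penalty theorem of Gotoh, Takeda and Tono for convex quadratic minimization under a cardinality constraint. The proof compares an arbitrary point with the minimizer on its $K$ largest coordinates, using the gradient inequality once. It needs no bound on the solutions of the penalized problem. It gives a smaller penalty parameter, and it covers singular matrices, for which the original argument has a gap. The same comparison applies to rank constraints, where we also show that the original hypothesis is insufficient for general linear measurements.

## 1 Introduction

Variable selection and sparse signal representation lead to optimization problems with the *cardinality constraint*

$$\|w\|_0:=|\{i: w_i\neq0\}|\le K .$$

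Gotoh, Takeda and Tono [7] express this constraint as the vanishing of a DC (difference of convex) function, a representation related to that of Hempel and Goulart [9], and move this function into the objective. The representation [7, Theorem 1] is immediate from the definitions. The main result is that the resulting penalty is exact for a convex quadratic objective once the penalty parameter exceeds an explicit bound [7, Theorem 2]. This is the theorem we prove. Our statement numbers and comments refer to the technical report [7], not to its journal version [8].

The proof in [7] has two stages. It bounds the norm of an optimal solution of the penalized problem, and then shows that deleting one coordinate would improve any such solution that is not sparse.

Later work reaches exactness in other settings. The results of [8] and of Ahn, Pang and Xin [1] for smooth objectives assume bounded solutions (see [10, Table 1]). For the least squares loss $\frac12\|Aw-b\|_2^2$, Bertsimas, Copenhaver and Mazumder [4] (with an added $\ell_1$ term) and Amir, Basri and Nadler [2] remove this assumption and obtain the bound $\|b\|_2\max_i\|Ae_i\|_2$. A general convex quadratic can be unbounded below, and then has no least squares form. Yagishita and Gotoh [10] treat directional stationary points of general objectives, given a bound on the derivative of the objective at the stationary point.

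Obtaining such a bound is the difficulty in [7, Theorem 2]. Its hypothesis controls the quadratic form only on sparse vectors, while a solution of the penalized problem is not yet known to be sparse. We avoid this by evaluating the gradient at a point that is sparse by construction.

The ingredients are known. For a convex program, a penalty parameter larger than the Lagrange multipliers is exact (Zangwill [11], Bertsekas [3]; see [5] for the history), and we apply that reasoning to one support at a time. The decomposition of the penalty by supports appears in [4, 10]. Minimizers on a fixed support are studied in [2] as local minima of the penalized problem, and re-optimizing on the $K$ largest coordinates is a step of hard thresholding pursuit [6]. We have not seen these combined into a proof of [7, Theorem 2].

This paper contributes the following.

- A one-step proof of [7, Theorem 2], with a smaller bound and with existence of solutions included.
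- Two by-products: exactness at local solutions, and a bound that is optimal up to a factor of two.
- A version for rank constraints, and a counterexample to [7, Theorem 3] in its stated generality.

Section 2 sets up the two problems. Section 3 contains the main theorem and its complete proof. Section 4 treats rank constraints. The supplementary results are proved in Appendix A.

**Notation.** The $i$-th unit vector is $e_i$, and $\mathbf 1$ is the all-ones vector. For $I\subset\{1,\dots,n\}$, the vector $w_I$ agrees with $w$ on $I$ and is zero elsewhere, and $[Q]_I$ is the principal submatrix of $Q$ on $I$. For matrices, $A\bullet B=\mathrm{Tr}(A^\top B)$, and $\|\cdot\|_{\rm F}$, $\|\cdot\|_2$, $\|\cdot\|_*$ are the Frobenius, spectral and nuclear norms.

## 2 DC Formulation of Cardinality-constrained Problems

Let $Q=(q_{ij})\in\mathbb R^{n\times n}$ be symmetric, let $q\in\mathbb R^n$, and put

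$$f(w)=\tfrac12w^\top Qw+q^\top w .$$

**Definition 1.** The *largest-$K$ norm* $|||w|||_K$ is the sum of the $K$ largest of $|w_1|,\dots,|w_n|$. We write $T_K(w):=\|w\|_1-|||w|||_K$.

If $I$ indexes $K$ largest entries of $w$ in absolute value, with ties broken arbitrarily, then

$$T_K(w)=\|w-w_I\|_1 . \tag{1}$$

Hence $T_K(w)\ge0$, with equality exactly when $\|w\|_0\le K$. The two problems to be compared are

$$\underset{w\in S}{\text{minimize}}\quad f(w)\quad\text{subject to}\quad T_K(w)=0, \tag{2}$$

$$\underset{w\in S}{\text{minimize}}\quad F(w):=f(w)+\rho\,T_K(w), \tag{3}$$

where $\rho>0$. We call them *equivalent* if they have the same optimal value and the same nonempty set of optimal solutions.

**Assumption 1.** The set $S\subset\mathbb R^n$ is nonempty, closed and convex, and setting a coordinate of a point of $S$ to zero gives a point of $S$.

In [7] the theorem is introduced for sparse regression, where $S=\mathbb R^n$. No further condition on $S$ is stated, but the proof uses the feasibility of $0$ and of deleting coordinates. Assumption 1 makes this explicit. It holds for $\mathbb R^n$, the nonnegative orthant, boxes containing $0$, and $\ell_p$-balls centered at $0$. It cannot simply be omitted.

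**Example 1.** Let $n=2$, $K=1$, $f(w)=\frac12\|w\|_2^2-w_1$, and $S=\{(t,\epsilon t):t\in\mathbb R\}$ with $0<\epsilon<\min\{1,1/\rho\}$. The only feasible point of (2) is $0$. However,

$$F(t,\epsilon t)=\tfrac12(1+\epsilon^2)t^2-(1-\rho\epsilon)t<0=F(0)$$

for small $t>0$. So no bound on $\rho$ in terms of $Q$ and $q$ works for every closed convex $S$.

## 3 Exact Penalty for Cardinality-constrained Problems

As in [7], let $R$ be the largest $r$ such that every $r\times r$ principal submatrix of $Q$ is positive definite, and let $\hat\lambda_R:=\min_{|I|=R}\lambda_{\min}([Q]_I)>0$. Any set of at most $R$ indices lies in a set of exactly $R$ indices, so

$$y^\top Qy\ge\hat\lambda_R\|y\|_2^2\qquad\text{whenever }\|y\|_0\le R. \tag{4}$$

**Theorem 1.** *Suppose that Assumption 1 holds, $Q$ is positive semidefinite, and $1\le K<R$. Then (2) and (3) are equivalent if*

$$\rho>\rho_0:=\max_i\left\{|q_i|+\frac{\|Qe_i\|_2\,\|q\|_2}{\hat\lambda_R}\right\}.$$

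*In particular, they are equivalent under the condition of [7, Theorem 2], namely*

$$\rho>\max_i\left\{|q_i|+\frac{(2\|Qe_i\|_2+|q_{ii}|)\,\|q\|_2}{\hat\lambda_R}\right\}. \tag{5}$$

*Proof.* By (4), $f$ is coercive on the closed set of vectors with at most $K$ nonzero entries, so (2) attains its optimal value $v$.

Take any $w\in S$, and choose $I$ as in (1). Let $x$ minimize $f$ over the closed convex set $S_I:=\{y\in S:y=y_I\}$, and put $g:=\nabla f(x)=Qx+q$. Then $g^\top(y-x)\ge0$ for all $y\in S_I$. We use this at $y=0$ and at $y=w_I$.

At $y=0$ it gives

$$\hat\lambda_R\|x\|_2^2\le x^\top Qx\le-q^\top x\le\|q\|_2\|x\|_2 .$$

Hence $\|x\|_2\le\|q\|_2/\hat\lambda_R$, and $|g_i|=|q_i+(Qe_i)^\top x|\le\rho_0$ for every $i$.

At $y=w_I$, together with the convexity of $f$, it gives

$$f(w)\ \ge\ f(x)+g^\top(w-x)\ \ge\ f(x)+g^\top(w-w_I)\ \ge\ f(x)-\rho_0T_K(w). \tag{6}$$

Since $x$ is feasible for (2), we obtain $F(w)\ge v+(\rho-\rho_0)T_K(w)$. Thus $F\ge v$ on $S$, with equality exactly when $T_K(w)=0$ and $f(w)=v$. $\square$

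### 3.1 Comparison with the Original Proof

The proof above replaces both stages of the argument in [7]. It does not assume that (3) has a solution, estimate such a solution, or expand $f$ under a perturbation. It also needs no formula for the directional derivative of $T_K$, as is used in [2, 10].

It also closes a gap. To bound a solution $w^\star$ of (3), Appendix A.2 of [7] takes a set $I^*$ attaining $\hat\lambda_R$ and assumes, without loss of generality, that $w^\star$ vanishes outside $I^*$. This is harmless for positive definite $Q$, where $I^*=\{1,\dots,n\}$, but it can fail otherwise.

**Example 2.** Let $S=\mathbb R^3$, $K=1$, and

$$Q=\begin{pmatrix}1&0&1\\0&1&1\\1&1&2\end{pmatrix}.$$

Then $R=2$, and $I^*$ is $\{1,3\}$ or $\{2,3\}$. Let $j\notin I^*$ and $q=-Qe_j$. The minimizers of $f$ form the line $e_j+\mathbb R(1,1,-1)^\top$, on which only $e_j$ has at most one nonzero entry. So for every $\rho>0$ the unique solution of (3) is $e_j$, which is supported outside $I^*$.

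### 3.2 Local Solutions and a Smaller Bound

Exactness at local solutions is established in [1, 2, 10] under the assumptions described in the introduction. In the present setting it follows from (6).

**Corollary 1.** *Under the hypotheses of Theorem 1, if $\rho>\rho_0$, then every local minimizer of (3) has at most $K$ nonzero entries.*

When $S=\mathbb R^n$, a different estimate of $g$ improves the bound further.

**Proposition 1.** *If $S=\mathbb R^n$, then Theorem 1 and Corollary 1 hold with $\rho_0$ replaced by*

$$\rho_1:=\|q\|_2\,\max_i\sqrt{q_{ii}/\hat\lambda_R}\ \le\ \rho_0 .$$

*For every $n\ge2$, Theorem 1 is false with $\rho_1/2$ in place of $\rho_0$.*

The proofs are in Appendices A.1 and A.2.

## 4 Exact Penalty for Rank-constrained Problems

For $W\in\mathbb R^{m\times n}$, let $T_K(W)$ be the sum of all but the $K$ largest singular values. Given matrices $A_1,\dots,A_p$ and $b\in\mathbb R^p$, put $\mathcal A(W)=(A_i\bullet W)_{i=1}^p$ and $\phi(W)=\frac12\|\mathcal A(W)-b\|_2^2$. The counterparts of (2) and (3) are

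$$\underset{W}{\text{minimize}}\quad\phi(W)\quad\text{subject to}\quad\operatorname{rank}(W)\le K, \tag{7}$$

$$\underset{W}{\text{minimize}}\quad\phi(W)+\rho\,T_K(W). \tag{8}$$

**Theorem 2.** *Suppose that $\mu>0$ and $\|\mathcal A(X)\|_2^2\ge\mu\|X\|_{\rm F}^2$ whenever $\operatorname{rank}(X)\le K$. Put $C_\mu:=\sum_i|b_i|\,\|A_i\|_{\rm F}/\mu$. Then (7) and (8) are equivalent if*

$$\rho>\rho_2:=\sum_{i=1}^p\|A_i\|_2\bigl(C_\mu\|A_i\|_{\rm F}+|b_i|\bigr).$$

The proof, in Appendix A.3, follows that of Theorem 1.

Theorem 3 of [7] has a different hypothesis. It defines $R$ and $\hat\lambda_R$ from the matrix $\sum_i\operatorname{vec}(A_i)\operatorname{vec}(A_i)^\top$, assumes $K(m+n-K)<R$, and asserts equivalence for

$$\rho>\sum_{i=1}^p\|A_i\|_2\Bigl(C\|A_i\|_{\rm F}+\frac C2\|A_i\|_2+|b_i|\Bigr),\qquad C:=\frac{\sum_i|b_i|\,\|A_i\|_{\rm F}}{\hat\lambda_R}. \tag{9}$$

If that matrix is positive definite, the assertion follows from Theorem 2 with $\mu=\hat\lambda_R$. This covers the case where each $A_i$ samples one entry, since the matrix is then diagonal and $R\ge1$ forces it to be positive definite. For general $A_i$ the assertion fails.

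**Proposition 2.** *There is an instance with $m=2$, $n=4$, $K=1$ and $R=6$, and a parameter $\rho$ satisfying (9), for which (7) has an optimal solution but no optimal solution of (7) solves (8).*

The instance is constructed in Appendix A.4.

## 5 Conclusion

For a convex quadratic objective, exactness of the largest-$K$ norm penalty comes from one tangent plane, taken at the minimizer on the $K$ largest coordinates. That minimizer is sparse, so the hypothesis on principal submatrices bounds its gradient directly. For rank constraints the same argument works when the quadratic form is controlled on low-rank matrices.

## A Proofs of Propositions

### A.1 Proof of Corollary 1

Let $w\in S$ with $T_K(w)>0$, and take $I$ and $x$ as in the proof of Theorem 1. The convex function $h(y):=f(y)+\rho\|y-y_I\|_1$ satisfies $F\le h$ and $h(w)=F(w)$. By (6), $h(x)=f(x)<F(w)$. Therefore, for $0<t\le1$,

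$$F((1-t)w+tx)\le(1-t)h(w)+t\,h(x)<F(w).$$

These points lie in $S$, so $w$ is not a local minimizer. $\square$

### A.2 Proof of Proposition 1

By (4), $q_{ii}\ge\hat\lambda_R$. Hence $\sqrt{q_{ii}/\hat\lambda_R}\le q_{ii}/\hat\lambda_R\le\|Qe_i\|_2/\hat\lambda_R$, and so $\rho_1\le\rho_0$.

Take $x$ and $g$ as in the proof of Theorem 1. For any $i$, the vector $y:=x-(g_i/q_{ii})e_i$ has at most $K+1\le R$ nonzero entries. By (4) and $f(x)\le f(0)=0$,

$$-\frac{\|q\|_2^2}{2\hat\lambda_R}\le\frac{\hat\lambda_R}2\|y\|_2^2-\|q\|_2\|y\|_2\le f(y)=f(x)-\frac{g_i^2}{2q_{ii}}\le-\frac{g_i^2}{2q_{ii}} .$$

Thus $|g_i|\le\rho_1$, and (6) holds with $\rho_1$. This proves the first assertion.

For the second, let $Q=(n+1)\mathrm{Id}-\mathbf 1\mathbf 1^\top$, $q=-\mathbf 1$ and $K=n-1$. Then $R=n$, $\hat\lambda_R=1$ and $\rho_1=n$. For $I=\{1,\dots,n-1\}$, the minimizer on $I$ is $x=\frac12\mathbf 1_I$, and by symmetry it solves (2). Here $g_n=-(n+1)/2$, so for $0<t\le\frac12$,

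$$F(x+te_n)=F(x)+\Bigl(\rho-\frac{n+1}2\Bigr)t+\frac n2t^2 .$$

If $n/2<\rho<(n+1)/2$, then $x$ does not solve (3). $\square$

### A.3 Proof of Theorem 2

The function $\phi$ is coercive on the closed set of matrices of rank at most $K$, so (7) attains its optimal value $v$.

Given $W$, let $U$ be the sum of the $K$ leading terms of its singular value decomposition, so that $\|W-U\|_*=T_K(W)$. Let $X$ minimize $\phi$ over the scalar multiples of $U$, and put

$$G:=\nabla\phi(X)=\sum_i(A_i\bullet X-b_i)A_i .$$

Then $G\bullet X=G\bullet U=0$. From $G\bullet X=0$ we get

$$\mu\|X\|_{\rm F}^2\le\|\mathcal A(X)\|_2^2=b^\top\mathcal A(X)\le\mu C_\mu\|X\|_{\rm F}.$$

Hence $\|X\|_{\rm F}\le C_\mu$ and $\|G\|_2\le\rho_2$. By convexity and the duality of the spectral and nuclear norms,

$$\phi(W)\ge\phi(X)+G\bullet(W-U)\ge v-\rho_2T_K(W).$$

The equivalence follows as in Theorem 1. $\square$

### A.4 Proof of Proposition 2

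For $\delta\ge0$, let $L_\delta$ be the span of

$$N=\begin{pmatrix}0&1&2&3\\4&5&6&7\end{pmatrix},\qquad Y_\delta=\begin{pmatrix}1&1&1&1\\1&1&1&1+\delta\end{pmatrix}.$$

Let $A_1,\dots,A_6$ be an orthonormal basis of $L_\delta^\perp$, with $b_1=\dots=b_6=0$. For $0<\epsilon\le1$, let $A_7=\epsilon e_1e_1^\top\in\mathbb R^{2\times4}$ and $b_7=1/\epsilon$. With distances in the Frobenius norm,

$$\phi(W)=\tfrac12\operatorname{dist}(W,L_\delta)^2+\tfrac12(\epsilon W_{11}-1/\epsilon)^2 .$$

The kernel of $\mathcal A$ is spanned by $N$, which has exactly seven nonzero entries. Hence $R=6>5=K(m+n-K)$. We choose $\rho$, $\delta$ and $\epsilon$ in this order.

*Choice of $\rho$.* A nonzero element of $L_0$ has at most one zero entry. So the compact set of unit-norm matrices with at most six nonzero entries has positive distance from $L_0$. The orthogonal projector onto $L_\delta$ is continuous in $\delta$, so there are $\gamma,\delta_0>0$ such that the squared distance of that set from $L_\delta$ is at least $\gamma$ for $0\le\delta\le\delta_0$.

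For these $\delta$ and every $\epsilon$, we have $\hat\lambda_R\ge\gamma$ and $C=1/\hat\lambda_R\le1/\gamma$. Also $\|A_i\|_2\le\|A_i\|_{\rm F}\le1$ and $\sum_i\|A_i\|_2|b_i|=1$. The right-hand side of the inequality in (9) is therefore at most $1+21/(2\gamma)$. Fix $\rho:=1+11/\gamma$.

*Choice of $\delta$.* Fix $0<\delta\le\delta_0$ with $\rho\delta\le1/4$. The first two columns of $\alpha N+\beta Y_\delta$ have determinant $-4\alpha^2$, and $Y_\delta$ has rank two. So $L_\delta$ contains no matrix of rank one. By compactness, there is $\kappa\in(0,1]$, independent of $\epsilon$, such that $\operatorname{dist}(W,L_\delta)\ge\kappa\|W\|_{\rm F}$ whenever $\operatorname{rank}(W)\le1$.

*Choice of $\epsilon$.* Put $\epsilon:=\kappa/2$. Every $W$ of rank at most one satisfies

$$\phi(W)\ge\frac{\kappa^2}2\|W\|_{\rm F}^2-\|W\|_{\rm F}+\frac1{2\epsilon^2}\ge\frac1{2\epsilon^2}-\frac1{2\kappa^2}=\frac3{8\epsilon^2}.$$

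The first inequality also shows that (7) attains its minimum. On the other hand, $\phi(Y_\delta/\epsilon^2)=0$. Since $Y_0$ has rank one, $T_1(Y_\delta)=\sigma_2(Y_\delta)\le\|Y_\delta-Y_0\|_2=\delta$. The objective of (8) at $Y_\delta/\epsilon^2$ is thus at most

$$\frac{\rho\delta}{\epsilon^2}\le\frac1{4\epsilon^2}<\frac3{8\epsilon^2},$$

which is less than its value at any feasible point of (7). $\square$
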